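# Sharp Scaling Laws for Data Reuse in Linear Regression, With or Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wu and Bartlett (2025) showed that reusing data improves scaling laws in sketched linear regression. Their theorem concerns SGD that samples with replacement, with a stepsize of order at most $1/\log N$. We prove the scaling law for SGD run in epochs, in any order chosen independently of the data, with a constant initial stepsize. This includes cyclic passes, single shuffling and random reshuffling.

Consider model size $M$, $N$ samples, $L_{\rm eff}$ effective steps, stepsize $\gamma$, spectral exponent $a$ and source exponent $1<b<a+1$. Put $D=\min\{M,(\gamma L_{\rm eff})^{1/a}\}$ and suppose $D\le N^{1-\varepsilon}$. On an event of high probability, the expected excess test error is $\Theta(D^{1-b}+\sigma^2D/\min\{N,L_{\rm eff}\})$, for every noise level $\sigma\ge0$ and every sub-Gaussian design. We also treat $b\ge a+1$. The same laws hold with replacement, where we show that the fluctuation around gradient descent is $\Theta(D/L_{\rm eff})$ at constant noise.

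## 1 Introduction

The test error of large models is well described by a formula of the form
$$\mathcal R(M,N)\approx\mathcal R^*+c_1M^{-a_1}+c_2N^{-a_2}$$
in the model size $M$ and sample size $N$ (Kaplan et al., 2020; Hoffmann et al., 2022). When data are scarce, models are trained for several epochs, and the first few repetitions are almost as useful as new data (Muennighoff et al., 2023).

Sketched linear regression is a setting where such laws can be proved. Lin et al. (2024) and Paquette et al. (2024) analyzed one-pass SGD. Lin, Wu and Bartlett (2025), henceforth LWB, analyzed multi-pass SGD. They showed that reuse improves the rate from $N^{(1-b)/a}$ to $N^{(1-b)/b}$ when $a>b>1$.

The algorithm in their theorem draws an independent index at each step. Practical training, including their own simulations, goes through the data without replacement. The iterate is then no longer an unbiased estimate of gradient descent (GD), which is the starting point of their proof. The extension to such sampling schemes was already raised by Pillaud-Vivien et al. (2018). LWB also ask whether their stepsize conditions can be relaxed, and whether their lower bounds extend beyond Gaussian data.

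**Contributions.** We answer these three questions, and we close the gap in the fluctuation error.

| | LWB, main theorem | This work |
|---|---|---|
| Sampling | with replacement | with replacement, or any epoch order |
| Initial stepsize | $\lesssim1/\log N$, clipped using the data | constant, no clipping |
| Design for lower bounds | Gaussian | sub-Gaussian |
| Target | aligned prior, $b<a+1$ | any fixed target; explicit rates for all $b>1$ |
| Noise | $\sigma^2\asymp1$ | any $\sigma\ge0$ when $b\le a+1$ |
| Fluctuation error | $\log N$ gap; no lower bound once $\gamma L_{\rm eff}\gg N$ | matched up to constants |

Our bounds hold on an event of probability $1-N^{-q}$, for any fixed $q$ and polynomially many steps. Under the stepsize rule of LWB they hold in full expectation.

**Notation.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants depend only on the parameters in Assumption 1 other than $\sigma$ and $w^*$, and on the exponents $\varepsilon,q$ of Theorem 1. Logarithms have base 2. We write $\|u\|_A^2=u^\top Au$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. A scalar added to a matrix means a multiple of the identity. Scalar functions act on symmetric matrices through their eigenvalues.

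## 2 Setup

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. copies of $(x,y)$, where $x$ lies in a separable Hilbert space and has covariance $H$. The sketch $S$ has $M$ rows and i.i.d. $\mathcal N(0,1/M)$ entries. Set
$$z_i=Sx_i,\qquad \Sigma=SHS^\top,\qquad \mathcal R_M(v)=\mathbb E(\langle Sx,v\rangle-y)^2,$$
and let $v^*$ minimize $\mathcal R_M$. Starting from $v_0=0$, multi-pass SGD runs for $L\ge 2$ steps with the schedule used by LWB:
$$v_t=v_{t-1}+\gamma_tz_{i_t}(y_{i_t}-z_{i_t}^\top v_{t-1}),\qquad \gamma_t=\gamma\,2^{-\lfloor t/L_{\rm eff}\rfloor},\qquad L_{\rm eff}=L/\log L .$$
The indices are independent of the data and follow one of two schemes.

* **Epoch sampling.** $L$ is a multiple of $N$, and each epoch follows a permutation of $[N]$. The permutations are otherwise arbitrary.
* **Sampling with replacement.** The $i_t$ are i.i.d. uniform on $[N]$.

We use three scales:
$$T=\gamma L_{\rm eff},\qquad D=\min\{M,T^{1/a}\},\qquad n=\min\{N,L_{\rm eff}\}.$$

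**Risk decomposition.** Define empirical GD and population GD, both started at zero, by
$$\theta_t=\theta_{t-1}+\frac{\gamma_t}N\sum_{i=1}^Nz_i(y_i-z_i^\top\theta_{t-1}),\qquad \bar v_t=\bar v_{t-1}+\gamma_t\Sigma(v^*-\bar v_{t-1}).$$
Population GD will be the reference path for both schemes. Its risk $R_t=\mathcal R_M(\bar v_t)$ is nonincreasing. With $\sigma^2$ the noise variance, define
$$\mathsf{Bias}=R_L-\sigma^2,\qquad \mathsf{Var}=\|v_L-\bar v_L\|_\Sigma^2,\qquad \mathsf{Fluct}=\|v_L-\theta_L\|_\Sigma^2,\qquad \bar R=\frac{\sum_t\gamma_tR_{t-1}}{\sum_t\gamma_t}.$$
The term $\mathsf{Bias}$ includes the approximation error and depends on neither the sample nor its order. With replacement, $\mathsf{Fluct}$ has the same expectation as the fluctuation error $\mathcal R_M(v_L)-\mathcal R_M(\theta_L)$ of LWB.

## 3 Main results

**Assumption 1.**

* **A. Sub-Gaussian design.** $\mathbb Ex=0$, and $\|\langle u,x\rangle\|_{L^p}\le\kappa\sqrt p\,\|u\|_H$ for all $u$ and all $p\ge2$.
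* **B. Well-specified model.** $y=\langle x,w^*\rangle+\xi$, where $\|w^*\|_H<\infty$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\sigma^2\ge0$.
* **C. Power-law spectrum.** The ordered eigenpairs $(\lambda_j,e_j)$ of $H$ satisfy $\lambda_j\asymp j^{-a}$, with $a>1$.
* **D. Source condition.** $w^*$ is drawn independently of everything else. We have $\mathbb E\langle e_j,w^*\rangle\langle e_l,w^*\rangle=0$ for $j\ne l$, and $\mathbb E\lambda_j\langle e_j,w^*\rangle^2\asymp j^{-b}$ with $b>1$.

Under part C, the eigenvalues of $\Sigma$ satisfy $\mu_j\asymp j^{-a}$ for all $j\le M$, with probability $1-e^{-\Omega(M)}$ (Lin et al., 2024, Lemma G.4). We call such a sketch *regular*.

**Theorem 1 (Error bounds with or without replacement).** *Let Assumptions 1A–C hold. Fix $\varepsilon\in(0,1-1/a]$ and $q\ge2$. There are constants $c,N_0$ with the following property. Suppose that $S$ is regular and*
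$$N\ge N_0,\qquad \gamma\le c,\qquad T\ge1,\qquad D\le N^{1-\varepsilon},\qquad L\le N^q .$$
*For either sampling scheme there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-N^{-q}$, determined by the features and the epoch permutations (if any), such that the following hold for every $w^*$.*

1. *The variance satisfies*
$$\sigma^2\frac Dn\lesssim\mathbb E[\mathsf{Var}\mid\mathcal G]\lesssim\bar R\,\frac Dn .$$
*The lower bound remains true if $\bar v_L$ is replaced by any deterministic vector.*
2. *For sampling with replacement,*
$$\sigma^2\frac D{L_{\rm eff}}\lesssim\mathbb E[\mathsf{Fluct}\mid\mathcal G]\lesssim\bar R\,\frac D{L_{\rm eff}} .$$
3. *If $\bar R\lesssim\sigma^2$, which holds in particular when $\|w^*\|_H^2\lesssim\sigma^2$, then*
$$\mathbb E[\mathcal R_M(v_L)\mid\mathcal G]-\sigma^2\asymp\mathsf{Bias}+\sigma^2\frac Dn .$$

Theorem 1 and its corollaries are proved in Appendix A.2.

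**Comparison with LWB.** Their bounds on the total error of SGD require $T\lesssim N^{(1-\varepsilon)a}$. Theorem 1 covers this range. When $M\le N^{1-\varepsilon}$, it allows any polynomial horizon. Assumption 1D is not used, so the target need not be aligned with $H$.

**The fluctuation error.** For $\sigma^2\asymp1$, the theorem of LWB gives the upper bound $\gamma\log N\,(T^{1/a-1}+T^{1/a}/N)$. Its lower bound $\gamma T^{1/a-1}$ requires $T\lesssim\min\{N,M^a\}$. Part 2 shows that the true order is $\gamma D/T$ throughout. At the optimal horizon $T=N^{a/b}$ with $a>b$, this improves the stated upper bound by a factor of at least $N^{a/b-1}\log N$.

**Choice of the stepsize.** With unbounded features and a constant stepsize, individual updates can be expansive. The event $\mathcal G$ excludes the rare samples on which this matters. Clipping makes the conditioning unnecessary.

**Corollary 2 (Clipped stepsize).** *In Theorem 1, let $\gamma\le c'/\log N$ for a small constant $c'$. Run SGD and empirical GD with initial stepsize $\gamma_0=\min\{\gamma,1/(4\max_i\|z_i\|^2)\}$, and keep $\bar v_t$ defined by $\gamma$. Then, for large $N$, all conclusions hold without conditioning on $\mathcal G$.*

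### 3.1 Scaling laws for multi-pass SGD

Put $\Lambda=\sum_{j\le D}j^{a-b}$. Thus $\Lambda\asymp\log(2D)$ if $b=a+1$, and $\Lambda\asymp1$ if $b>a+1$.

**Corollary 3 (Scaling laws).** *Add Assumption 1D to Theorem 1, allow $c,N_0$ to depend on it, and let $M$ exceed a constant. There is an event $\mathcal S$ of regular sketches, of probability $1-e^{-\Omega(M)}$, such that the following hold for both sampling schemes. Expectations now include $w^*$.*

1. *If $b<a+1$, then for every $\sigma\ge0$ and every $S\in\mathcal S$,*
$$\mathbb E[\mathcal R_M(v_L)\mid\mathcal G]-\sigma^2\asymp M^{1-b}+T^{(1-b)/a}+\sigma^2\frac{\min\{M,T^{1/a}\}}{\min\{N,L_{\rm eff}\}} .$$
2. *Suppose that $b=a+1$, or that $b>a+1$ and $\sigma^2\gtrsim D^{-a}$. Then the same excess error, averaged over $S$ given $\mathcal S$, is*
$$\Theta\Big(D^{1-b}+\frac{\Lambda D^{1-a}}M+\sigma^2\frac Dn\Big).$$

**Benefits of data reuse.** Let $a>b>1$ and $\sigma^2\asymp1$. While $T\le N^{a/b}$, the last term in part 1 is dominated, and the error is $\Theta(M^{1-b}+T^{(1-b)/a})$. Take $\gamma$ constant, $M\ge N^{1/b}$, and $\Theta(N^{a/b-1}\log N)$ epochs. Then every epoch order attains $\Theta(N^{(1-b)/b})$.

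**Less noise permits more reuse.** Let $b<a+1$ and $N^{1-b(1-\varepsilon)}\le\sigma^2\le1$. Choosing $T=(N/\sigma^2)^{a/b}$, $M\ge T^{1/a}$ and $L_{\rm eff}\ge N$ gives error $\Theta((\sigma^2/N)^{1-1/b})$. A single pass has $T\le N$, and hence error $\Omega(N^{(1-b)/a})$. Reuse therefore helps whenever $\sigma^2\ll N^{1-b/a}$, even if $b\ge a$.

## 4 Proof Overview

Cut each epoch into blocks of about $n$ steps. The samples within a block are independent, although different blocks may contain the same samples. At the ends of blocks, the difference $v_t-\bar v_t$ follows an affine recursion $\Delta_k=A_k\Delta_{k-1}+f_k$.

The main step is a relative concentration bound for the random product $A_k$. If the stepsizes in the block sum to $h$, and $\mathcal E=\min\{1,h\Sigma\}+h/T$, then with high probability
$$\|\mathcal E^{-1/2}(A_k-\mathbb EA_k)\mathcal E^{-1/2}\|\le n^{-\Omega(1)} .$$
Down to the scale $1/T$, the error in each direction is thus small compared with the contraction in that direction. We prove this by applying a matrix martingale inequality twice: first to the whole trajectory within the block, and then to its endpoint.

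Errors of this form accumulate over the blocks by only a factor $\log T$. That step uses no independence between blocks, which is why the permutations can be arbitrary.

For sampling with replacement, we control the vector of squared training residuals in $\ell^p$, with $p$ slightly above 1. This avoids the maximum over samples, which causes the $\log N$ losses in LWB.

## 5 Related Works

**Theoretical studies of scaling laws.** The model and schedule come from Lin et al. (2024) and LWB. Chen et al. (2026) extend LWB to varying batch sizes and another schedule. Their batches are independent across steps. They require $\gamma\lesssim1/\log N$, $\gamma L\log N\lesssim N$, $b<a+1$ and $\sigma^2\asymp1$, and their fluctuation bounds differ by $\log N$.

The finite-width term $D^{1-a}/M$ in the population error appears in Paquette et al. (2024); see also Wen et al. (2026). We do not claim it as new. We include a proof under our assumptions, whose lower bound adapts the equivariance idea of Wahl (2022). Our use of Volterra inequalities follows the viewpoint of Paquette et al. (2024).

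**Risk bounds for multi-pass SGD.** Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Zou et al. (2022) study sampling with replacement through a comparison with GD. Pillaud-Vivien et al. bound the fluctuation of the averaged iterate from above, for bounded features. The exchange of regularized empirical and population covariances in Appendix D is taken from this literature. Comparing a random recursion with its mean recursion, driven by the same noise, goes back at least to Aguech et al. (2000).

**Sampling without replacement.** Most work on shuffling bounds the training loss (e.g., Mishchenko et al., 2020; Liu, 2026). Rosasco and Villa (2015) give capacity-independent test error bounds for cyclic passes with stepsize of order $1/N$. De Sa et al. (2026) compute exact constants for noiseless isotropic Gaussian data.

The closest work is Yan et al. (2025). They analyze random reshuffling for strongly convex problems with $O(N^{0.1})$ epochs, and for noiseless one-hot data. The idea of replacing an epoch's matrix product by its mean appears there, using the inequalities of Huang et al. (2022). Our relative bound makes this replacement possible without strong convexity and at a constant stepsize.

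## 6 Conclusion

Up to constants, the scaling law for data reuse is the same for every data-independent epoch order and for sampling with replacement. It holds for a constant initial stepsize and for sub-Gaussian features.

The analysis has limitations. We assume polynomially many steps and $D\le N^{1-\varepsilon}$. We therefore do not reach the interpolation threshold, which the bounds of LWB for full-batch GD do reach. For $b>a+1$, we leave open the regime $\sigma^2\ll D^{-a}$. We also do not determine how the order affects the leading constant.

# Appendix

## A Preliminary

### A.1 Additional notation and basic facts

Outside Appendix B, we fix a regular $S$, the target $w^*$, and any epoch permutations. We decrease $c$ and increase $N_0$ as needed, which does not worsen the implied constants. In particular $n\ge\min\{N_0,1/c\}$ is large, and $\gamma\mu_1\le1/2$. Conditioning on $\mathcal G$ and multiplying by $1_{\mathcal G}$ differ by a factor of at most 2.

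Write $\Gamma_t=\sum_{s\le t}\gamma_s$ and $\Gamma=\Gamma_L$. Define
$$\phi_{t,s}(x)=\prod_{s<r\le t}(1-\gamma_rx),\qquad \Phi_{t,s}=(I-\gamma_tz_{i_t}z_{i_t}^\top)\cdots(I-\gamma_{s+1}z_{i_{s+1}}z_{i_{s+1}}^\top).$$
Since $1\le\gamma_t/(\gamma2^{-t/L_{\rm eff}})\le2$, stepsizes at distance $O(L_{\rm eff})$ are comparable, and
$$T/2\le\Gamma\le3T,\qquad \gamma_L\le2\gamma/L,\qquad \Gamma-\Gamma_t\lesssim\gamma_tL_{\rm eff}\lesssim1+\Gamma-\Gamma_t.\tag{1}$$
For the last inequality, either $L_{\rm eff}$ further steps remain or $\gamma_t\lesssim\gamma/L$.

For any $m$ stepsizes with $0\le\gamma_tx\le1$, telescoping gives
$$\sum_{t\le m}\gamma_tx\,\phi_{t-1,0}(x)=\sum_{t\le m}\gamma_tx\,\phi_{m,t}(x)=1-\phi_{m,0}(x)\le\min\{1,\Gamma_mx\}.\tag{2}$$
Comparison with integrals gives, for $\tau>0$,
$$\sum_j\min\{1,T\mu_j\}\lesssim D,\qquad \sum_j\min\{\mu_j,1/\tau\}\lesssim(1+\tau)^{1/a-1},\qquad \sum_j\mu_j^2e^{-2\tau\mu_j}\lesssim(1+\tau)^{1/a-2}.\tag{3}$$
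Since $D\le L_{\rm eff}^{1/a}$ and $R_t$ is nonincreasing,
$$D\le n^{1-\varepsilon},\qquad \Gamma_tR_{t-1}\le\sum_{s\le t}\gamma_sR_{s-1}\le3T\bar R.\tag{4}$$

The vector $g=\Sigma^{-1/2}Sx$ is isotropic and sub-Gaussian. For deterministic $A$ and $Q\succeq0$, the Minkowski and Cauchy–Schwarz inequalities give
$$\big\|\,\|Ag\|\,\big\|_{L^p}\le\kappa\sqrt p\,\|A\|_F,\qquad \mathbb E(I-gg^\top)Q(I-gg^\top)\preceq C\operatorname{tr}(Q)\,I.\tag{5}$$
Finally, let $\zeta_{t,i}=z_i(y_i-z_i^\top\bar v_{t-1})-\Sigma(v^*-\bar v_{t-1})$. This vector depends only on sample $i$. Assumptions 1A–B and Cauchy–Schwarz give
$$\mathbb E\zeta_{t,i}=0,\qquad \mathbb E\zeta_{t,i}\zeta_{t,i}^\top\preceq CR_{t-1}\Sigma.\tag{6}$$

### A.2 Proof of Theorem 1 and the corollaries

**Proof of Theorem 1.** The upper bound in part 1, and all of part 2, are in Lemmas C.4 and D.1.

SGD is linear in the labels. Hence $v_L$ is the sum of its output on the noiseless labels and its output on the labels $\xi_i$. Given the features and indices, the first summand is fixed and the second is centered. The lower bound in part 1 therefore reduces to the case $w^*=0$, which the same lemmas cover.

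Put $\mathcal X=\mathbb E[\mathcal R_M(v_L)\mid\mathcal G]-\sigma^2$ and $\bar B=\bar R-\sigma^2$. We have
$$\mathcal R_M(v)-\sigma^2=\|S^\top v-w^*\|_H^2\ge\|v-v^*\|_\Sigma^2 .$$
Part 1 now gives $\mathcal X\gtrsim\sigma^2D/n$. By the triangle inequality, it also gives $|\sqrt{\mathcal X}-\sqrt{\mathsf{Bias}}|\lesssim\sqrt{\bar RD/n}$. Thus
$$\mathcal X\lesssim\mathsf{Bias}+\sigma^2\frac Dn+\bar B\frac Dn,\qquad \mathsf{Bias}+\sigma^2\frac Dn\lesssim\mathcal X+\bar B\frac Dn.\tag{7}$$
If $\bar R\lesssim\sigma^2$, then $\bar BD/n\lesssim\sigma^2D/n\lesssim\mathcal X$, and part 3 follows. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $7q$ in place of $q$, and let $\mathcal G'=\mathcal G\cap\{\gamma_0=\gamma\}$. By (5), $\|z_i\|$ has sub-Gaussian tails. So $\mathbb P(\mathcal G'^c)\le2N^{-7q}$ when $c'$ is small.

The proofs of Lemmas C.4 and D.1 apply unchanged to $\mathcal G'$. They use only that the event depends on the features, has probability $1-o(1)$, and implies the inequalities defining $\mathcal G$. It remains to bound the contribution of $\mathcal G'^c$ to the upper bounds.

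If $\eta\|z\|^2\le1$ and $r=y-z^\top v$, then
$$\|v+\eta rz\|^2\le\|v\|^2+\eta(2ry-r^2)\le\|v\|^2+\eta y^2 .$$
The clipped run therefore satisfies $\|v_L\|^2\le\sum_t\gamma_ty_{i_t}^2$. By Cauchy–Schwarz, $\mathbb E[1_{\mathcal G'^c}\|v_L\|_\Sigma^2]\lesssim TR_0N^{-7q/2}$. With replacement, Jensen's inequality gives the same bound for $\theta_L$. Also $\|\bar v_L\|_\Sigma^2\le R_0\le L\bar R$. The contribution of $\mathcal G'^c$ is thus $O(\bar R/L)$, which both upper bounds absorb. Part 3 follows as before. ∎

**Proof of Corollary 3.** Average (7) and apply Lemma B.1.

If $b\le a+1$, then $\mathbb E_{w^*}\bar B\lesssim D^{1-b}\log(2D)$. By (4),
$$\mathbb E_{w^*}\bar B\,D/n\lesssim n^{-\varepsilon}\log(2n)\,\mathbb E_{w^*}\mathsf{Bias}.$$
This is absorbed in (7) because $n$ is large.

If $b>a+1$, then $\mathbb E_{w^*}\bar B\lesssim D^{-a}\lesssim\sigma^2$, and we conclude as in part 3 of Theorem 1.

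Finally, for $b<a+1$ we have $D^{-a}\Lambda\asymp D^{1-b}\asymp M^{1-b}+T^{(1-b)/a}$. ∎

## B Bias error

Let $\widehat H=H^{1/2}S^\top SH^{1/2}$. It is the sample covariance of $M$ independent $\mathcal N(0,H)$ vectors, and its nonzero eigenvalues are the $\mu_j$. Let $\mathcal S$ be the event that $S$ is regular and $\widehat H+\nu_0\succeq(H+\nu_0)/2$, where $\nu_0=C_0M^{-a}$.

We have $\operatorname{tr}H(H+\nu_0)^{-1}\lesssim C_0^{-1/a}M$. For large $C_0$, Fact E.3 therefore gives $\mathbb P(\mathcal S)\ge1-e^{-\Omega(M)}$.

**Lemma B.1.** *Under the assumptions of Corollary 3, on $\mathcal S$,*
$$D^{1-b}\lesssim\mathbb E_{w^*}\mathsf{Bias}\le\mathbb E_{w^*}\bar B\lesssim D^{-a}\Lambda .$$
*Moreover, $\mathbb E[\mathsf{Bias}\mid\mathcal S]\asymp D^{1-b}+\Lambda D^{1-a}/M$.*

Step $t$ multiplies $H^{1/2}(S^\top\bar v_{t-1}-w^*)$ by $I-\gamma_t\widehat H$. Hence
$$\mathbb E_{w^*}R_t-\sigma^2\asymp\sum_jj^{-b}\|\phi_{t,0}(\widehat H)e_j\|^2 .$$
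Put $\nu=D^{-a}=\max\{M^{-a},1/T\}$ and $Q=\nu(\widehat H+\nu)^{-1}$. On $\mathcal S$ we have $Q\preceq C\nu(H+\nu)^{-1}$. In particular $Q_{jj}\lesssim\min\{1,(j/D)^a\}$.

### B.1 Upper bounds

Monotonicity of $R_t$ gives $\mathsf{Bias}\le\bar B$. By (2), $\Gamma^{-1}\sum_t\gamma_t\phi_{t-1,0}(\widehat H)^2\preceq CQ$. Therefore $\mathbb E_{w^*}\bar B\lesssim\sum_jj^{-b}Q_{jj}\lesssim D^{-a}\Lambda$.

For the finer bound, fix an integer $k>b/(2a)$. Then $\phi_{L,0}(\widehat H)^2\preceq CQ^{2k}$. Let $\chi_j=(\widehat H-H)e_j$. For $l\ge1$,
$$(\lambda_j+\nu)Q^le_j=\nu Q^{l-1}e_j-Q^l\chi_j,\qquad \|Q^l\chi_j\|^2\le\chi_j^\top Q\chi_j\lesssim\nu\|\chi_j\|^2_{(H+\nu)^{-1}} .$$
The Gaussian fourth-moment formula gives $\mathbb E\chi_j\chi_j^\top\preceq2\lambda_jH/M$. Thus $\mathbb E\|\chi_j\|^2_{(H+\nu)^{-1}}\lesssim\lambda_jD/M$. Iterating $k$ times yields, for $j\le D$,
$$\mathbb E\big[\|Q^ke_j\|^2\mid\mathcal S\big]\lesssim(j/D)^{2ak}+j^aD^{1-a}/M .$$
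Sum with weights $j^{-b}$, using $\|Q^ke_j\|\le1$ for $j>D$. This gives $D^{1-b}+\Lambda D^{1-a}/M$ up to a constant.

### B.2 Lower bounds

Let $P$ be the spectral projector of $\widehat H$ onto $[0,1/T]$. On $\mathcal S$ we have $\phi_{L,0}(\widehat H)^2\succeq e^{-12}P$ and $P\preceq2Q$. We also have $\operatorname{tr}(I-P)\le k_0:=\lceil C_1D\rceil$ for a constant $C_1\ge1$. Consequently,
$$\mathbb E_{w^*}\mathsf{Bias}\gtrsim\sum_jj^{-b}P_{jj}\ge(2k_0)^{-b}\sum_{j\le2k_0}P_{jj}\ge(2k_0)^{-b}k_0\gtrsim D^{1-b}.$$

For the second term, let $\bar P=\mathbb E_SP$, without conditioning. We may assume $\mathbb P(\mathcal S^c)\le1/8$. For a small constant $c_1$, the bound $P\preceq2Q$ gives $\bar P_{jj}\le1/4$ for all $j\le c_1D$. At most $4k_0$ indices $l$ have $\mathbb E[1-P_{ll}\mid\mathcal S]>1/4$. Hence at least $k_0$ indices $l\in(k_0,6k_0]$ have $\bar P_{ll}\ge1/2$.

Fix such $j$ and $l$. Let $U_\vartheta$ be the rotation by angle $\vartheta$ in the plane of $e_j,e_l$. If the $M$ vectors are drawn from $\mathcal N(0,U_\vartheta HU_\vartheta^\top)$, the mean of $P$ becomes $U_\vartheta\bar PU_\vartheta^\top$. Its $(j,l)$ entry has derivative $\pm(\bar P_{ll}-\bar P_{jj})$ at $\vartheta=0$.

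Only the law of two coordinates changes. The Fisher information is $M(\lambda_j-\lambda_l)^2/(\lambda_j\lambda_l)\le M\lambda_j/\lambda_l$. The Cramér–Rao inequality therefore gives $\mathbb EP_{jl}^2\ge\lambda_l/(16M\lambda_j)$. Since $P$ is a projector,
$$\bar P_{jj}=\sum_l\mathbb EP_{jl}^2\gtrsim j^aD^{1-a}/M .$$
The right side is at least $M^{-a}$, which is much larger than $\mathbb P(\mathcal S^c)$. So the bound also holds conditionally on $\mathcal S$.

Sum over $j\le c_1D$ with weights $j^{-b}$. The omitted terms of $\Lambda D^{1-a}/M$, those with $c_1D<j\le D$, total $O(D^{2-b}/M)=O(D^{1-b})$. The first lower bound covers them. ∎

## C Variance error

### C.1 Comparison with the mean dynamics

Fix $0=t_0<\dots<t_K=L$, and put
$$s_k=\Gamma_{t_k},\qquad h_k=s_k-s_{k-1},\qquad \bar A_k=\phi_{t_k,t_{k-1}}(\Sigma),\qquad W_k=\min\{\Sigma,1/h_k\}+1/T .$$
The next lemma assumes no independence.

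**Lemma C.1.** *Assume $h_{k+1}\asymp h_k$. Let $\Delta_k=A_k\Delta_{k-1}+f_k$ and $\Delta_k^0=\bar A_k\Delta^0_{k-1}+f_k$, both started at zero. Suppose that for all $k$:*

* *(i) on an event $\mathcal G$, $\ \|W_k^{-1/2}(A_k-\bar A_k)W_k^{-1/2}\|\le\delta h_k$;*
* *(ii) $\mathbb E\langle e,f_k\rangle^2\le\rho\,h_k^2\min\{\mu,1/h_k\}/s_k$ for each unit eigenvector $e$ of $\Sigma$ with eigenvalue $\mu$.*

*If $\delta\log(2T)$ is below a small constant, then*
$$\mathbb E\|\Delta_k^0\|_{W_k}^2\lesssim\frac{\rho D}{s_k},\qquad \mathbb E1_{\mathcal G}\|\Delta_k-\Delta_k^0\|_{W_k}^2\lesssim(\delta\log 2T)^2\,\frac{\rho D}{s_k}.$$

*Proof.* For $l<k$ and $u\in[s_{l-1},s_l]$, we have $s_k-s_l\gtrsim s_k-u$, because $h_{l+1}\asymp h_l$. This lets us bound sums over $l<k$ by integrals.

Fix $(\mu,e)$ and set $m_l=\min\{\mu,1/h_l\}$. The triangle inequality in $L^2$ gives
$$\|\langle e,\Delta_k^0\rangle\|_{L^2}\le\sqrt{\rho/s_k}\,\sum_{l\le k}h_l\sqrt{m_ls_k/s_l}\;e^{-\mu(s_k-s_l)} .$$
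For $l<k$ we have $\sqrt{m_l}\,e^{-\mu(s_k-s_l)/2}\le\sqrt\mu\,e^{-\mu h_k/2}\le\sqrt{m_k}$. For some constant $c_2>0$, the sum is therefore at most
$$\sqrt{m_k}\Big(h_k+\int_0^{s_k}e^{-c_2\mu(s_k-u)}\sqrt{s_k/u}\,du\Big)\lesssim\sqrt{m_k}\,\min\{T,1/m_k\}.$$
It follows that $(m_k+1/T)\,\mathbb E\langle e,\Delta_k^0\rangle^2\lesssim\rho\min\{1,T\mu\}/s_k$. Summing over an eigenbasis and using (3) proves the first claim.

Next,
$$\Delta_k-\Delta_k^0=\sum_{l=2}^k\phi_{t_k,t_l}(\Sigma)(A_l-\bar A_l)\Delta_{l-1}.$$
On $\mathcal G$, the $W_k$-norm of term $l$ is at most
$$\delta h_l\,\|W_k^{1/2}\phi_{t_k,t_l}(\Sigma)W_l^{1/2}\|\;\|\Delta_{l-1}\|_{W_l}.$$
For $l=k$, we use $h_k\|W_k\|\lesssim1$. For $l<k$, the operator norm is at most $\max_j(\mu_j+1/T)e^{-\mu_j(s_k-s_l)}\lesssim(1+s_k-s_l)^{-1}$. Also $W_l\preceq CW_{l-1}$ and $s_{l-1}\asymp s_l$.

Let $\mathcal M=\max_k(s_k\mathbb E1_{\mathcal G}\|\Delta_k\|_{W_k}^2)^{1/2}$, which is finite. The preceding bounds give
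$$\big(s_k\mathbb E1_{\mathcal G}\|\Delta_k-\Delta_k^0\|_{W_k}^2\big)^{1/2}\lesssim\delta\mathcal M\Big(1+\int_0^{s_k}\frac{\sqrt{s_k/u}}{1+s_k-u}\,du\Big)\lesssim\delta\log(2T)\,\mathcal M .$$
Thus $\mathcal M\le C\sqrt{\rho D}+\mathcal M/2$, and the second claim follows. ∎

### C.2 A block of distinct samples

In this subsection we relabel the steps and samples of one block as $1,\dots,m$. The symbols $\gamma_t,\Gamma_t,\phi,\Phi$ refer to that block, and $z_1,\dots,z_m$ are independent. We use the martingale expansion
$$\Phi_{t,0}=\phi_{t,0}(\Sigma)+\sum_{s\le t}\gamma_s\phi_{t,s}(\Sigma)(\Sigma-z_sz_s^\top)\Phi_{s-1,0}.\tag{8}$$
Constants, including the bound $c$ on the stepsize, may depend on a fixed $p\ge2$.

**Lemma C.2.** *Take any stepsizes in $(0,c]$ and a unit eigenvector $e$ of $\Sigma$ with eigenvalue $\mu$. Then $F_t=\big\|\,\|\Phi_{t-1,0}e\|_\Sigma\big\|_{L^p}^2$ satisfies*
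$$F_t\lesssim\min\{\mu,1/\Gamma_t\},\qquad \sum_{t\le m}\gamma_tF_t\lesssim\min\{1,\Gamma_m\mu\}.$$

*Proof.* By (5) and Hölder's inequality, $\big\|\,\|A(I-gg^\top)u\|\,\big\|_{L^p}\lesssim\|A\|_F\|u\|$ for deterministic $A,u$. Apply this conditionally to each increment in (8). Fact E.4(a) and (3) then give
$$F_t\le2\mu\,\phi_{t-1,0}(\mu)^2+C\sum_{s<t}\gamma_s^2(1+\Gamma_t-\Gamma_s)^{1/a-2}F_s .$$
The first term is nonincreasing in $t$ and at most $2\mu$. By (2), its $\gamma_t$-weighted sum is at most $2\min\{1,\Gamma_m\mu\}$. Apply Lemma E.1. ∎

**Lemma C.3 (Relative concentration of a block).** *Suppose that $D\lesssim m^{1-\varepsilon}$ and that the stepsizes are comparable and at most $c$. Put $h=\Gamma_m$ and $\mathcal E=\min\{1,h\Sigma\}+h/T$. Then*
$$\mathbb P\Big(\|\mathcal E^{-1/2}(\Phi_{m,0}-\phi_{m,0}(\Sigma))\mathcal E^{-1/2}\|>m^{-\varepsilon^2/16}\Big)\lesssim m^{2-p\varepsilon^2/16}.$$

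*Proof.* Write $|||Y|||=(\mathbb E\operatorname{tr}(Y^\top Y)^{p/2})^{1/p}$. Set $g_t=\Sigma^{-1/2}z_t$ and
$$\alpha_t=\sqrt{\gamma_t}\,\mathcal E^{-1/2}\phi_{m,t}(\Sigma)\Sigma^{1/2},\qquad \beta_t=\sqrt{\gamma_t}\,\Sigma^{1/2}\Phi_{t-1,0}\mathcal E^{-1/2},\qquad \varrho_t=\big\|\,\|\beta_t\|_F\big\|_{L^p}.$$
By (8), the matrix in the statement is $Y=\sum_t\alpha_t(I-g_tg_t^\top)\beta_t$. Let $\mathcal B$ be the block column with blocks $\beta_1,\dots,\beta_m$.

*Step 1: sizes of the factors.* Apply Lemma C.2 to each eigenvector, and use Minkowski's inequality in $L^{p/2}$. Splitting the sum according to whether $h\mu_j\ge1$, and using (3), we get
$$\varrho_t^2\lesssim\sum_j\frac{\min\{h\mu_j/m,\,1/t\}}{\min\{1,h\mu_j\}+h/T}\lesssim t^{1/a-1}+\frac Dm\lesssim t^{-\varepsilon}.$$
Similarly, $\gamma_t\mu\,\phi_{m,t}(\mu)^2\lesssim\min\{h\mu/m,1/(m+1-t)\}$ gives $\|\alpha_t\|_F^2\lesssim(m+1-t)^{-\varepsilon}$. By (2), $\sum_t\alpha_t\alpha_t^\top\preceq I$.

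*Step 2: a martingale bound.* Let $U_t$ be deterministic matrices with $\|U_t\|_F\lesssim1$ and $\sum_tU_tU_t^\top\preceq I$. Put $d_t=U_t(I-g_tg_t^\top)\beta_t$. By (5),
$$\mathbb E_{t-1}d_t^\top d_t\preceq C\|U_t\|_F^2\,\beta_t^\top\beta_t,\qquad \mathbb E_{t-1}d_td_t^\top\preceq C\|\beta_t\|_F^2\,U_tU_t^\top,\qquad |||d_t|||\lesssim\|U_t\|_F\,\varrho_t .$$
Let $J\subseteq[m]$. We have $\mathbb E\max_J\|\beta_t\|_F^p\le m\max_J\varrho_t^p$, and $\operatorname{tr}(\sum_tU_tU_t^\top)^{p/2}\le\sum_t\|U_t\|_F^2\lesssim m$. Fact E.4(b) therefore yields
$$\Big|\Big|\Big|\sum_{t\in J}d_t\Big|\Big|\Big|\lesssim|||\mathcal B|||\,\max_{t\in J}\|U_t\|_F+m^{2/p}\max_{t\in J}\varrho_t.\tag{9}$$

*Step 3: the whole trajectory.* By (8),
$$\mathcal B=\mathbb E\mathcal B+\sum_sU_s(I-g_sg_s^\top)\beta_s,$$
where $U_s$ is the block column whose block $t$ is $1_{t>s}\sqrt{\gamma_t\gamma_s}\,\Sigma\,\phi_{t-1,s}(\Sigma)$. By (2), $\|U_s\|_F^2\le\gamma_s\operatorname{tr}\Sigma\lesssim c$.

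The matrix $[U_1\cdots U_m]$ is a direct sum, over the eigenvalues $\mu$, of the scalar matrices
$$k_{ts}=1_{t>s}\sqrt{\gamma_t\gamma_s}\,\mu\,\phi_{t-1,s}(\mu).$$
By (2), $\sum_sk_{ts}\sqrt{\gamma_s}\le\sqrt{\gamma_t}$ and $\sum_tk_{ts}\sqrt{\gamma_t}\le\sqrt{\gamma_s}$. Schur's test gives $\sum_sU_sU_s^\top\preceq I$.

Again by (2), $\|\mathbb E\mathcal B\|\le1$, and Step 1 gives $\|\mathbb E\mathcal B\|_F^2\lesssim m$. Hence $|||\mathbb E\mathcal B|||\lesssim m^{1/p}$. Now (9) gives
$$|||\mathcal B|||\le Cm^{2/p}+C\sqrt c\;|||\mathcal B||| .$$
The left side is finite, since the entries of $\mathcal B$ are polynomials in sub-Gaussian variables. For small $c$ we conclude that $|||\mathcal B|||\lesssim m^{2/p}$.

*Step 4: the endpoint.* Let $r=\lceil m^{\varepsilon/4}\rceil$. Every summand of $Y$ has norm at most $C\|\alpha_t\|_F\varrho_t\lesssim m^{-\varepsilon/2}$. So the first and last $r$ summands contribute $O(m^{-\varepsilon/4})$.

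For the remaining summands, both $\|\alpha_t\|_F$ and $\varrho_t$ are $O(r^{-\varepsilon/2})$. Applying (9) with $U_t=\alpha_t$ gives $|||Y|||\lesssim m^{2/p-\varepsilon^2/8}$. Markov's inequality completes the proof. ∎

### C.3 Upper and lower bounds for epoch sampling

**Lemma C.4.** *For epoch sampling there is an event $\mathcal G$ as in Theorem 1 such that $\mathbb E1_{\mathcal G}\mathsf{Var}\lesssim\bar RD/n$. If $w^*=0$, then also $\mathbb E1_{\mathcal G}\|v_L\|_\Sigma^2\gtrsim\sigma^2D/n$.*

*Proof.* Cut each epoch into $\lceil N/L_{\rm eff}\rceil$ blocks whose lengths differ by at most one. Each block has $\Theta(n)$ distinct samples. By (1), $\gamma_t\asymp h_k/n$ within block $k$, $h_{k+1}\asymp h_k$, and $h_K\lesssim1$. In particular $\Sigma\preceq CW_K$.

The differences $\Delta_k=v_{t_k}-\bar v_{t_k}$ follow the recursion of Lemma C.1, with
$$A_k=\Phi_{t_k,t_{k-1}},\qquad f_k=\sum_{t_{k-1}<t\le t_k}\gamma_t\Phi_{t_k,t}\,\zeta_{t,i_t}.$$
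Let $\mathcal G$ be the event that the norm bound in Lemma C.3 holds for every block. There are at most $N^q$ blocks, and $n\ge N/\log N$. A sufficiently large $p=p(\varepsilon,q)$ therefore gives $\mathbb P(\mathcal G)\ge1-N^{-q}$. Since $\mathcal E=h_kW_k$, condition (i) holds with $\delta\lesssim n^{-\varepsilon^2/16}$. Moreover, $\delta\log(2T)\to0$ as $N\to\infty$.

*The upper bound.* Each $\zeta_{t,i_t}$ is centered and independent of the later samples in its block. The summands of $f_k$ are therefore orthogonal. By (6),
$$\mathbb E\langle e,f_k\rangle^2\lesssim\frac{h_k}n\sum_t\gamma_tR_{t-1}G_t,\qquad G_t=\mathbb E\|\Phi_{t_k,t}^\top e\|_\Sigma^2,$$
where sums run over the block. Put $m_k=\min\{\mu,1/h_k\}$.

Lemma C.2, applied to the reversed block, gives $\sum_t\gamma_tG_t\lesssim h_km_k$. It also gives $G_t\lesssim m_k$ on the first half of the block.

Monotonicity of $R_t$ and (4) give $\sum_t\gamma_tR_{t-1}\lesssim h_kT\bar R/s_k$. They also give $R_{t-1}\lesssim T\bar R/s_k$ on the second half.

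Each half thus contributes $O(h_km_kT\bar R/s_k)$ to $\sum_t\gamma_tR_{t-1}G_t$. So (ii) holds with $\rho=CT\bar R/n$. Lemma C.1 at $k=K$ proves the upper bound.

*The lower bound.* Let $w^*=0$ and $\sigma>0$. Then $\bar v_t=0$, $\bar R=\sigma^2$ and $\zeta_{t,i}=\xi_iz_i$. Define
$$P_i=\sum_{t:\,i_t=i}\gamma_t\phi_{L,t}(\Sigma),\qquad \psi=\sum_i\xi_iP_iz_i,\qquad V=\sum_i\operatorname{tr}(P_i^2\Sigma^2).$$
For $t$ in block $k$, the matrix $\Phi_{t_k,t}$ is independent of $z_{i_t}$ and has mean $\phi_{t_k,t}(\Sigma)$. Averaging first over the noise gives
$$\mathbb E[\psi^\top\Sigma\Delta_K^0]=\sigma^2V=\mathbb E\|\psi\|_\Sigma^2 .$$
Since $\mathcal G$ depends only on the features, (5) gives
$$\mathbb E1_{\mathcal G^c}\|\psi\|_\Sigma^2=\sigma^2\sum_i\mathbb E1_{\mathcal G^c}\|P_iz_i\|_\Sigma^2\lesssim\sigma^2V\,\mathbb P(\mathcal G^c)^{1/2}.$$
Apply Cauchy–Schwarz to $\mathbb E[\psi^\top\Sigma\Delta_K^0]$ separately on $\mathcal G$ and $\mathcal G^c$. Both bounds of Lemma C.1 then give
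$$\big(\mathbb E1_{\mathcal G}\|v_L\|_\Sigma^2\big)^{1/2}\ge\sigma\sqrt V-C\big(\mathbb P(\mathcal G^c)^{1/4}+\delta\log 2T\big)\,\sigma\sqrt{D/n}.$$

It remains to show that $V\gtrsim D/n$. For $j\le D$, apply Lemma E.2 at $x=\mu_j$. The resulting window contains at most $n$ distinct indices, and the sum of $\gamma_t\mu_j\phi_{L,t}(\mu_j)$ over it is $\Omega(1)$. By Cauchy–Schwarz,
$$\sum_i\Big(\sum_{t:\,i_t=i}\gamma_t\mu_j\phi_{L,t}(\mu_j)\Big)^2\gtrsim\frac1n .$$
Summing over $j\le D$ finishes the proof. ∎

## D Fluctuation error

**Lemma D.1.** *For sampling with replacement there is an event $\mathcal G$ as in Theorem 1 on which part 2 of the theorem and both conclusions of Lemma C.4 hold.*

Let $X=(x_1,\dots,x_N)$, let $Z$ have rows $z_i^\top$, and put $\widehat\Sigma=Z^\top Z/N$. Here $y$ and $\xi$ denote the vectors of labels and noises. For $u\in\mathbb R^N$, write $|u|_p=(N^{-1}\sum_i|u_i|^p)^{1/p}$. In this section,
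$$p'=2/\varepsilon,\qquad 1/p=1-\varepsilon/2,\qquad \eta=(1-1/a)/2,\qquad \ell=p'(1+2/\eta).$$
Define the weights
$$\omega_i(\tau)=\frac{z_i^\top(I+\tau\Sigma)^{-1}z_i}{\operatorname{tr}\Sigma(I+\tau\Sigma)^{-1}} .$$
By (5), each of their moments is bounded uniformly in $\tau$.

Set $\delta=N^{-\varepsilon/4}$. Let $\mathcal G$ be the event that
$$\pm(\widehat\Sigma-\Sigma)\preceq\delta(\Sigma+1/T),\qquad |\omega(\Gamma_t-\Gamma_s)|_\ell\le C\quad\text{for all }0\le s\le t\le L.\tag{10}$$
By Fact E.3 and (3), the first condition fails with probability at most $e^{-N^{1-\varepsilon}}$. By Fact E.4(a) and Markov's inequality, each remaining condition fails with probability $O(N^{-k})$ for every fixed $k$. Thus $\mathbb P(\mathcal G)\ge1-N^{-q}$.

On $\mathcal G$, for $0\le\tau\le\Gamma$,
$$I+\tau\widehat\Sigma\succeq\tfrac12(I+\tau\Sigma),\qquad \Sigma\preceq2(\widehat\Sigma+1/T),\qquad \|\widehat\Sigma\|\lesssim1,\qquad \|e^{-\tau\widehat\Sigma}\|\lesssim e^{-\tau\mu_M/2}.$$
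Also $(x+1/T)e^{-\tau x}\lesssim(1+\tau)^{-1}(1+\tau x)^{-1}$ for $0\le x\lesssim1$.

Let $\widehat\phi=\phi_{t,s}(\widehat\Sigma)$ and $\tau=\Gamma_t-\Gamma_s$, so that $0\preceq\widehat\phi\preceq e^{-\tau\widehat\Sigma}$. Combining these facts with (3) gives
$$z_i^\top\widehat\phi z_i\lesssim\omega_i(\tau),\qquad \|\widehat\phi z_i\|_\Sigma^2+\|\widehat\phi z_i\|_{\widehat\Sigma}^2\lesssim\omega_i(\tau)(1+\tau)^{1/a-2}e^{-\tau\mu_M/2}.\tag{11}$$

### D.1 Upper bounds

**Empirical GD.** Apply Lemma C.1 to $\theta_t-\bar v_t$, with blocks of one step. Here $A_t=I-\gamma_t\widehat\Sigma$, $f_t=\gamma_tN^{-1}\sum_i\zeta_{t,i}$ and $W_t=\Sigma+1/T$. Condition (i) follows from (10). By (4) and (6), condition (ii) holds with $\rho=CT\bar R/N$. Thus
$$\mathbb E1_{\mathcal G}\|\theta_t-\bar v_t\|^2_{\Sigma+1/T}\lesssim\frac{\bar RD}N\cdot\frac T{\Gamma_t}.\tag{12}$$

**Training residuals.** Put $r_t=y-Zv_{t-1}$ and $d_t=z_{i_t}r_t(i_t)-Z^\top r_t/N$. Given the data, the $d_t$ are martingale differences, and
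$$v_t-\theta_t=\sum_{s\le t}\gamma_s\phi_{t,s}(\widehat\Sigma)\,d_s.\tag{13}$$
Let $u_t(i)=\mathbb E[r_t(i)^2\mid X]$ and $u_t^0(i)=\mathbb E[(y_i-z_i^\top\theta_{t-1})^2\mid X]$. Bounding variances by second moments in (13) gives, entrywise,
$$u_t\le u_t^0+\sum_{s<t}\gamma_s^2\,\mathcal K_{t,s}u_s,\qquad \mathcal K_{t,s}(i,j)=\frac1N\big(z_i^\top\phi_{t-1,s}(\widehat\Sigma)z_j\big)^2 .$$

Let $\tau=\Gamma_{t-1}-\Gamma_s$ and $\omega=\omega(\tau)$. We claim that on $\mathcal G$, the operator norm of $\mathcal K_{t,s}$ for $|\cdot|_p$ is $O((1+\tau)^{-1-\eta})$.

The matrix is symmetric and nonnegative. By (11), its $i$-th row sum is $O(\omega_i(1+\tau)^{-1-2\eta})$, and its entries are $O(\omega_i\omega_j/N)$. Let $J=\{i:\omega_i\le(1+\tau)^\eta\}$. On $J\times J$, the row and column sums give the claimed bound.

Outside $J\times J$, the matrix is dominated entrywise by $C(\omega'\omega^\top+\omega\omega'^\top)/N$, where
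$$\omega'=\omega1_{J^c}\le\omega^{1+2/\eta}(1+\tau)^{-2}.$$
By Hölder's inequality and (10), this part has norm at most $C|\omega'|_{p'}|\omega|_{p'}\lesssim(1+\tau)^{-2}$. The claim follows.

Hence $F_t=\mathbb E1_{\mathcal G}|u_t|_p$ satisfies the hypothesis of Lemma E.1, with $F_t^0=\mathbb E1_{\mathcal G}|u_t^0|_p$. To bound $F_t^0$, note that
$$u_t^0(i)\le2\sigma^2+2\langle x_i,w^*-S^\top\bar v_{t-1}\rangle^2+2\,\mathbb E\big[\langle z_i,\theta_{t-1}-\bar v_{t-1}\rangle^2\mid X\big].$$
For the second term, use Assumption 1A. For the third, use $|\cdot|_p\le N^{\varepsilon/2}|\cdot|_1$, together with (10) and (12). We obtain
$$F_t^0\lesssim R_{t-1}+N^{-\varepsilon/2}\,T\bar R/\Gamma_t .$$
Since $\gamma_t/\Gamma_t\le1/t$ and $L\le N^q$, Lemma E.1 and (4) give
$$\sum_t\gamma_tF_t+\max_t\Gamma_tF_t\lesssim T\bar R.\tag{14}$$

**The last iterate.** Put $k(\tau)=(1+\tau)^{1/a-1}e^{-\tau\mu_M/2}$. By (13), (11) and Hölder's inequality, followed by (1),
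$$\mathbb E1_{\mathcal G}\mathsf{Fluct}\lesssim\sum_t\gamma_t^2\,\frac{k(\Gamma-\Gamma_t)}{1+\Gamma-\Gamma_t}\,F_t\lesssim\frac1{L_{\rm eff}}\sum_t\gamma_t\,k(\Gamma-\Gamma_t)\,F_t .$$
Where $\Gamma_t\le\Gamma/2$, we have $k(\Gamma-\Gamma_t)\lesssim D/T$. By (14), these terms sum to $O(\bar RD)$.

Elsewhere, (14) gives $F_t\lesssim\bar R$, and $\sum_t\gamma_tk(\Gamma-\Gamma_t)\lesssim\int_0^\Gamma k\lesssim D$. Thus $\mathbb E1_{\mathcal G}\mathsf{Fluct}\lesssim\bar RD/L_{\rm eff}$. Adding (12) at $t=L$ gives $\mathbb E1_{\mathcal G}\mathsf{Var}\lesssim\bar RD/n$.

### D.2 Lower bounds

Fix $X\in\mathcal G$ and a step $t$. Put $\beta_i=\Sigma^{1/2}\phi_{L,t}(\widehat\Sigma)z_i$, and define the nonnegative quadratic form
$$\mathcal Q_t(r)=\frac1N\sum_i\|\beta_i\|^2r_i^2-\Big\|\frac1N\sum_i\beta_ir_i\Big\|^2 .$$
By (13), $\mathbb E[\mathsf{Fluct}\mid X]=\sum_t\gamma_t^2\,\mathbb E[\mathcal Q_t(r_t)\mid X]$.

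Given the data, $r_t$ has mean $y-Z\theta_{t-1}=\Pi y$, where $\Pi=\phi_{t-1,0}(ZZ^\top/N)$ and $0\preceq\Pi\preceq I$. By (2), (3) and (10),
$$1-\Pi_{ii}\le\frac{2\Gamma}N\,z_i^\top(I+\Gamma\widehat\Sigma)^{-1}z_i\lesssim\omega_i(\Gamma)\frac DN\lesssim N^{1/\ell-\varepsilon}.$$
So $\Pi_{ii}\ge1/2$. Apply Jensen's inequality over the indices, and then drop the signal part of $y$. This gives
$$\mathbb E[\mathcal Q_t(r_t)\mid X]\ge\mathbb E[\mathcal Q_t(\Pi\xi)\mid X]\ge\sigma^2\Big(\frac14-\frac1N\Big)\operatorname{tr}\big(\Sigma\widehat\Sigma\,\phi_{L,t}(\widehat\Sigma)^2\big).$$

Let $(\hat\mu_j,\hat e_j)$ be the ordered eigenpairs of $\widehat\Sigma$. For $j\le D$, (10) gives $\hat\mu_j\gtrsim1/T$ and $\hat e_j^\top\Sigma\hat e_j\gtrsim\hat\mu_j$. By Lemma E.2,
$$\mathbb E[\mathsf{Fluct}\mid X]\gtrsim\sigma^2\sum_{j\le D}\sum_t\big(\gamma_t\hat\mu_j\phi_{L,t}(\hat\mu_j)\big)^2\gtrsim\sigma^2\frac D{L_{\rm eff}} .$$

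If $w^*=0$, then $\theta_L=\sum_t\gamma_t\phi_{L,t}(\widehat\Sigma)Z^\top\xi/N$. The same lemma gives
$$\mathbb E[\|\theta_L\|_\Sigma^2\mid X]\gtrsim\frac{\sigma^2}N\sum_{j\le D}\Big(\sum_t\gamma_t\hat\mu_j\phi_{L,t}(\hat\mu_j)\Big)^2\gtrsim\sigma^2\frac DN .$$
Since $\theta_L$ is the mean of $v_L$ given the data, the two bounds add. Thus $\mathbb E[\|v_L\|_\Sigma^2\mid X]\gtrsim\sigma^2D/n$. ∎

## E Auxiliary lemmas

### E.1 Two scalar estimates

**Lemma E.1.** *Take any stepsizes $\gamma_1,\dots,\gamma_m\in(0,c]$. Suppose that finite nonnegative numbers $F_t,F_t^0$ satisfy*
$$F_t\le F_t^0+C_0\sum_{s<t}\gamma_s^2(1+\Gamma_t-\Gamma_s)^{-1-\eta}F_s,\qquad \eta>0 .$$
*If $c$ is small in terms of $C_0$ and $\eta$, then*
$$\max_tF_t\le2\max_tF_t^0,\qquad \sum_t\gamma_tF_t\le2\sum_t\gamma_tF_t^0,\qquad \max_t\Gamma_tF_t\le2\max_t\Gamma_tF_t^0+\sum_t\gamma_tF_t^0 .$$

*Proof.* Let $k_{ts}=(1+\Gamma_t-\Gamma_s)^{-1-\eta}$. Comparison with an integral bounds both $\sum_{s<t}\gamma_sk_{ts}$ and $\sum_{t>s}\gamma_tk_{ts}$ by a constant $C_\eta$. The first two claims follow once $cC_0C_\eta\le1/2$.

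For the third, use $\Gamma_tk_{ts}\le1+\Gamma_sk_{ts}$ to get
$$\Gamma_tF_t\le\Gamma_tF_t^0+cC_0\sum_s\gamma_sF_s+cC_0C_\eta\max_s\Gamma_sF_s .$$
Take $cC_0\le1/4$ and rearrange. ∎

**Lemma E.2.** *For the schedule of Section 2 and $1/T\lesssim x\lesssim1$, there are $\lfloor L_{\rm eff}\rfloor$ consecutive steps on which $\gamma_tx\,\phi_{L,t}(x)\gtrsim1/L_{\rm eff}$.*

*Proof.* The sequence $\gamma_tL_{\rm eff}x$ starts at $Tx\gtrsim1$ and ends below 1. It decreases by a factor of at most 2 per step. So it is of order one at some step, and hence on any window of $\lfloor L_{\rm eff}\rfloor$ steps containing that step. On such a window, (1) gives $\phi_{L,t}(x)\ge e^{-2x(\Gamma-\Gamma_t)}\gtrsim1$. ∎

### E.2 General concentration bounds

**Fact E.3** (Koltchinskii and Lounici, 2017, Theorem 9). Consider $m$ i.i.d. vectors in a separable Hilbert space that satisfy Assumption 1A with covariance $Q$, where $\|Q\|\le1$. Let $u\ge1$ and $\operatorname{tr}Q+u\le m$. With probability at least $1-e^{-u}$, their sample covariance satisfies
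$$\|\widehat Q-Q\|\le C_\kappa\sqrt{(\operatorname{tr}Q+u)/m}.$$
We apply this after multiplying the vectors by $(\Sigma+1/T)^{-1/2}$ or $(H+\nu_0)^{-1/2}$.

**Fact E.4** (Martingale inequalities). Let $2\le p<\infty$. The constants below do not depend on dimension.

(a) By the inequalities of Burkholder and Minkowski, Hilbert-valued martingale differences satisfy
$$\Big\|\sum_td_t\Big\|_{L^p}^2\le C_p\sum_t\|d_t\|_{L^p}^2 .$$

(b) (Junge and Xu, 2003.) With $|||Y|||=(\mathbb E\operatorname{tr}(Y^\top Y)^{p/2})^{1/p}$, matrix martingale differences satisfy
$$\Big|\Big|\Big|\sum_td_t\Big|\Big|\Big|\le C_p\bigg[\Big|\Big|\Big|\Big(\sum_t\mathbb E_{t-1}d_t^\top d_t\Big)^{1/2}\Big|\Big|\Big|+\Big|\Big|\Big|\Big(\sum_t\mathbb E_{t-1}d_td_t^\top\Big)^{1/2}\Big|\Big|\Big|+\Big(\sum_t|||d_t|||^p\Big)^{1/p}\bigg].$$
Rectangular matrices are covered by padding with zeros.
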